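# Averaging the Weighted Generalised Covariance Measure Over Sample Splits Needs No Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tests learn a score function on one part of the data and evaluate it on the rest. An example is the weighted generalised covariance measure with an estimated weight function. Aggregating over splits removes the randomness of such a test, but it ordinarily requires a conservative correction or assumptions on the learner. We prove that neither is needed. If at least half of the data is used for learning, the average of the $z$-statistics from sufficiently many splits can be compared with the usual normal quantile, at every two-sided level $\alpha\le0.05$. The guarantee is asymptotic in the sample size and requires no stability or convergence of the learner. We also identify the worst case over all learners with a Gaussian extremal problem. For any training fraction $p$, the smallest one-sided critical value valid for all learners is $z_\alpha-(1+o(1))\sqrt{p\log\log(1/\alpha)}$ as $\alpha\to0$.

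## 1. Introduction

The generalised covariance measure of Shah and Peters (2020) tests whether $X$ and $Y$ are conditionally independent given $Z$ by summing products of regression residuals. Scheidegger, Hörrmann and Bühlmann (2022) enlarge the class of detectable alternatives by weighting these products. Their test WGCM.est learns the weight function on a random part of the sample. The same design is used by Lundborg et al. (2024) and Kim and Ramdas (2024), and goes back at least to Cox (1975).

The outcome of such a test depends on the split. Scheidegger et al. document this in their Appendix B, and in their Section 4.1 they leave open what aggregating several splits does to power. The difficulty is calibration. Under the null hypothesis there is nothing to learn, so the learned weights typically do not converge, and the dependence between splits is unknown. Existing approaches can be grouped as follows.

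**Worst-case dependence.** Twice the mean or twice the median of the $p$-values is valid under any dependence (Rüschendorf, 1982; Meng, 1994; Meinshausen et al., 2009; DiCiccio et al., 2020). Exchangeability does not improve the factor for the mean (Choi and Kim, 2023). Comparing an average of exchangeable $z$-statistics with the normal quantile can double the type I error rate (Guo and Shah, 2025, Appendix B).

**Assumptions on the learner.** Sharper inference is available under stability (Bayle et al., 2020), concentration (Chernozhukov et al., 2025), convergence or locality (Fava, 2025, 2026), and for particular learners (He and Yan, 2026).

**Subsampling.** Guo and Shah (2025) estimate the null distribution of the aggregate, assuming that it converges.

**Sequential fitting.** Martingale statistics are asymptotically normal without stability (Luedtke and van der Laan, 2016), but depend on an ordering of the data.

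**Moment bounds.** Averaging over folds does not increase the absolute moments of the hold-out error (Blum et al., 1999). Sharp second-moment bounds for repeated cross-validation appear in arXiv:2612.42377. Bounds of this kind do not justify the normal quantile.

### 1.1 Our Contribution

We study the plain average of the single-split statistics over random splits. Our main results are:

- If at least half of the data is used for learning, the uncorrected two-sided test is asymptotically valid at every level $\alpha\le0.05$, for every learner (Theorem 1).
- For every training fraction, the worst case over all learners and all data distributions is given by an explicit Gaussian model (Theorem 4).
- We determine the optimal universal critical value to second order as $\alpha\to0$ (Theorem 5). The normal quantile is optimal to first order.

The results hold for all asymptotically linear split statistics under a moment condition. They also cover repeated $K$-fold cross-fitting.

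#### 1.1.1 A Concrete Example

Marginal normality alone cannot give Theorem 1. Suppose that $T\sim\mathcal N(0,1)$ and that the data determine only whether $T>1.53$, $T<-1.53$ or neither. The average over the remaining randomness then exceeds $1.96$ in absolute value with probability above $0.12$. We show that no learner can produce such behaviour.

Nor is there a central limit theorem. Let the learner use half of the data to choose between the constant weights $+1$ and $-1$, according to the sign of the residual covariance. Under the null hypothesis, the average over splits tends to
$$\big[G(2\Phi(G)-1)-2\varphi(G)\big]/\sqrt2,\qquad G\sim\mathcal N(0,1),$$
which is skewed and bounded below.

Dropping the correction matters for power. Take half splits and an alternative under which the learned weights converge. If one split has power $80\%$ at level $0.05$, then twice the median $p$-value has limiting power $79\%$ and the uncorrected average has limiting power $88\%$.

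### 1.2 Conventions and Notation

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, $z_\beta=\bar\Phi^{-1}(\beta)$ and $I(\beta)=\varphi(z_\beta)$. The Euclidean norm is $|\cdot|$ and the $L^2$ norm is $\|\cdot\|_2$. The symbol $o_{\mathcal P}(1)$ denotes convergence to zero in probability, uniformly over a class $\mathcal P$. All functions are assumed measurable.

### 1.3 Outline

Section 2 describes the test and its level and power. Section 3 treats the worst case over all learners. The proofs are in the appendices.

## 2. The Averaged Weighted Generalised Covariance Measure

### 2.1 Prerequisites

Let $\mathbf D=(D_1,\dots,D_n)$ be i.i.d. with law $P\in\mathcal P$. A *split* consists of a uniformly drawn training set $S\subset\{1,\dots,n\}$ of size $m$ and a seed $\omega$ for the learner. These are independent of each other and of $\mathbf D$. We assume $m/n\to p\in(0,1)$ and put $q=1-p$. Our only condition on the single-split statistic $T=T(\mathbf D,S,\omega)$ is the following.

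**(A)** There are $C,\eta>0$ and a function $\hat\psi$, determined by $(P,n,S,\omega,\mathbf D_S)$, such that
$$T=\frac1{\sqrt{n-m}}\sum_{i\notin S}\hat\psi(D_i)+o_{\mathcal P}(1),$$
and almost surely $\int\hat\psi\,dP=0$, $\int\hat\psi^2\,dP\le1$ and $\int|\hat\psi|^{2+\eta}\,dP\le C$.

This is the usual condition that justifies a single split. The dependence of $\hat\psi$ on the training data is unrestricted.

For WGCM.est, let $D_i=(x_i,y_i,z_i)$, $\epsilon=X-\mathbb E[X|Z]$ and $\xi=Y-\mathbb E[Y|Z]$. The statistic $T$ is the studentised sum of $(x_i-\hat f(z_i))(y_i-\hat g(z_i))\hat w(z_i)$ over $i\notin S$. Here $\hat f,\hat g$ are regression estimates and $\hat w$ is learned from $\mathbf D_S$. Let $A_f,A_g$ be the in-sample mean squared errors of $\hat f,\hat g$. Let $B_f,B_g$ be the same errors weighted by $\mathbb E[\xi^2|Z]$ and $\mathbb E[\epsilon^2|Z]$, respectively.

For a class $\mathcal P$ of null distributions, Scheidegger et al. (2022, Section 2.2.1) assume that $nA_fA_g$, $B_f$ and $B_g$ are $o_{\mathcal P}(1)$, and that
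$$\sup_{P\in\mathcal P}\mathbb E_P|\epsilon\xi|^{2+\eta}<\infty,\qquad|\hat w|\le C,\qquad\sigma_{\hat w}^2:=\int\epsilon^2\xi^2\hat w(Z)^2\,dP\ge c>0 .$$
Their Appendix C shows, uniformly over such weights, that the numerator of $T$ is $(n-m)^{-1/2}\sum_{i\notin S}\epsilon_i\xi_i\hat w(z_i)+o_{\mathcal P}(1)$ and that the denominator is $\sigma_{\hat w}(1+o_{\mathcal P}(1))$. Hence (A) holds with $\hat\psi=\epsilon\xi\hat w(Z)/\sigma_{\hat w}$.

### 2.2 WGCM Averaged Over Splits (WGCM.avg)

**Method 1 (WGCM.avg).** Draw $B$ independent splits and compute the signed statistics $T_1,\dots,T_B$. Let $\bar T_B=B^{-1}\sum_bT_b$, and reject at level $\alpha$ if $|\bar T_B|\ge z_{\alpha/2}$.

#### 2.2.1 Distribution Under the Null Hypothesis

**Theorem 1.** *Assume (A) and $p\ge1/2$. For every $t\ge1.9$ there is $B_0$, depending only on $t$, such that for all $B\ge B_0$,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \mathbb P_P(\bar T_B\ge t)\le\bar\Phi(t).$$
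*The same holds for $-\bar T_B$. Thus Method 1 has uniform asymptotic level $\alpha$ for every $\alpha\le0.05$, and $B_0=20000$ suffices for $\alpha=0.05$. For all sufficiently large $B$, the critical value $1.70$ is valid for the one-sided test at level $0.05$.*

A proof can be found in Appendices A and B.

**Remark 2.**

1. The theorem also holds for $B$ repetitions of $K$-fold cross-fitting with equal folds and fixed $K\ge2$, where all $KB$ fold statistics are averaged. The proof uses only that the linear parts of the repetitions are i.i.d. given $\mathbf D$, have the same conditional mean as for one split, and have second moment at most one.
2. Suppose that split $b$ gives an estimate $\hat\theta_b$ with standard error $\hat s_b$ for a target $\theta_b$, such as the risk of the fitted model. Suppose that $(\hat\theta_b-\theta_b)/\hat s_b$ satisfies (A). Let $\hat\theta$ and $\theta$ be the averages with weights proportional to $1/\hat s_b$, and let $\hat s$ be the harmonic mean of the $\hat s_b$. Then $\bar T_B=(\hat\theta-\theta)/\hat s$. Under the conditions of the theorem, $\hat\theta\pm z_{\alpha/2}\hat s$ is therefore an asymptotically valid confidence interval for $\theta$, without any stability assumption.

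#### 2.2.2 Power

If $T\to\infty$ in probability, then so does $\bar T_B$. Averaging therefore preserves the consistency of WGCM.est. More precise statements follow when the centred statistic satisfies (A).

**Corollary 3.** *Consider a sequence of alternatives under which $T-\hat\mu$ satisfies (A) for a random shift $\hat\mu$. Let $\bar\mu_B$ be the average shift over the splits.*

1. *If $p\ge1/2$, $u\ge1.9$ and $B\ge B_0(u)$, then $\limsup_n\mathbb P(\bar T_B\le\bar\mu_B-u)\le\bar\Phi(u)$.*
2. *If $\hat\psi$ can be chosen non-random with unit variance and $\hat\mu\to\mu$ in probability, then $\bar T_B$ converges in distribution to $\mathcal N(\mu,q+p/B)$.*

The first assertion is Theorem 1 applied to $\hat\mu-T$. The second is the multivariate central limit theorem, since two test sets overlap in a limiting fraction $q$ of their points. Taking $\mu=2.80$, $p=1/2$ and $B\to\infty$ gives the power of $88\%$ in Section 1.1.1.

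## 3. The Worst Case Over All Learners

Let $U,V$ be independent $\mathcal N(0,I_d)$ vectors and let $G=\sqrt p\,U+\sqrt q\,V$. They represent the training sample, the test sample and the full sample. For $w:\mathbb R^d\to\mathbb R^d$ define
$$\Theta_w=\mathbb E\big[\langle w(U),V\rangle\mid G\big].$$
Note that $\|\Theta_w-\Theta_{w'}\|_2\le\|w(U)-w'(U)\|_2$. Call $w$ *admissible* if $|w|\le1$. We write $\sup_w$ for the supremum over all $d$ and all admissible $w$, and put
$$\pi_p(t)=\sup_w\mathbb P(\Theta_w>t),\qquad c_p(\alpha)=\inf\{t:\pi_p(t)\le\alpha\}.$$

A learner may react to individual observations or use features of the sample that have no Gaussian limit. The next theorem shows that this does not enlarge the worst case.

**Theorem 4.** *Let $p,\alpha\in(0,1)$.*

1. *If $t>c_p(\alpha)$, then every statistic satisfying (A) has*
$$\limsup_{B\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\mathbb P_P(\bar T_B\ge t)\le\alpha .$$
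2. *If $t<c_p(\alpha)$, there are a null distribution and a learner satisfying the conditions of Section 2.1 for which WGCM.est has*
$$\liminf_{B\to\infty}\ \liminf_{n\to\infty}\mathbb P(\bar T_B\ge t)>\alpha .$$

Thus $c_p(\alpha)$ is the optimal universal one-sided critical value.

**Theorem 5.** *For every $p\in(0,1)$,*
$$\log\pi_p(t)=-t^2/2-(1+o(1))\,t\sqrt{2p\log t}\qquad(t\to\infty).$$
*Consequently, $c_p(\alpha)=z_\alpha-(1+o(1))\sqrt{p\log\log(1/\alpha)}$ as $\alpha\to0$.*

For a non-random weight function, the critical value $\sqrt q\,z_\alpha$ would suffice. Theorem 5 shows that no fixed multiple of $z_\alpha$ smaller than one works for all learners at all small levels. It also shows that for any training fraction, the uncorrected test is valid once $\alpha$ is small enough. The proofs are in Appendices B and C.

## 4. Conclusion

The conditions that justify one split also justify the average over many splits, with the same critical value at conventional two-sided levels. For WGCM.est trained on at least half of the data, the dependence on the split can therefore be removed without a correction and without further assumptions.

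### 4.1 Practical Issues

The signed statistics must be averaged before taking the absolute value. The stated $B_0$ comes from a crude bound on the Monte Carlo error, and we have not tried to make it small. Ritzwoller and Romano (2023) give stopping rules that control this error directly.

### 4.2 Outlook

We do not know $c_p(\alpha)$ at fixed levels. Constant weights and Proposition 7 give $1.38\le c_{1/2}(0.025)\le1.94$. It is also open whether Theorem 1 holds for every $B$, for $p<1/2$, or at $t=z_{0.05}$.

## Appendix A. The Gaussian Model

### A.1 Varying the Training Fraction

The idea is to apply the same map $w$ at every training fraction. Its correlation with a fixed event is then an analytic function of the square root of that fraction, so it cannot rise abruptly at $p$. A martingale inequality limits the total correlation over all fractions.

Let $W$ be a Brownian motion in $\mathbb R^d$, and take $U=W_p/\sqrt p$, $V=(W_1-W_p)/\sqrt q$ and $G=W_1$. Let $F:\mathbb R^d\to[0,1]$ have $\mathbb EF(G)=\beta\in(0,1)$. For $s<1$ put
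$$f_s(x)=\mathbb E[F(W_1)\mid W_s=x],\qquad H_s=\nabla f_s(W_s),\qquad J(s)=\mathbb E|H_s| .$$
For admissible $w$, let $F=\sum_kF_k$ and $w=\sum_kw_k$ be the decompositions by Hermite degree. Define
$$h_k=\mathbb E\langle w_k(G),\nabla F_{k+1}(G)\rangle,\qquad h(r)=\sum_{k\ge0}h_kr^k .$$

**Lemma 6.**

1. *$\sum_k|h_k|/\sqrt{k+1}\le\|F\|_2\le\sqrt\beta$. In particular, $h$ is analytic in the unit disc.*
2. *$\mathbb E[F(G)\Theta_w]=\sqrt q\,h(\sqrt p)$, and $|h(r)|\le J(r^2)$ for $r\in(-1,1)$.*
3. *$J$ is non-decreasing and $\int_0^1J(s)^2\,ds\le I(\beta)^2$.*

The third assertion is closely related to martingale proofs of Gaussian isoperimetry; see Barthe and Maurey (2000).

**Proof.** The first assertion follows from $\|\nabla F_{k+1}\|_2=\sqrt{k+1}\,\|F_{k+1}\|_2$ and the Cauchy–Schwarz inequality.

For $r=\sqrt s>0$, Mehler's formula gives $H_s=\sum_kr^k\nabla F_{k+1}(W_s/r)$. Hence $h(\pm r)=\mathbb E\langle w(\pm W_s/r),H_s\rangle$, which is at most $J(s)$ in absolute value. Also $|h(0)|\le|H_0|$. Gaussian integration by parts in $V$ gives $\mathbb E[F(G)\Theta_w]=\sqrt q\,\mathbb E\langle w(U),H_p\rangle$. This proves the second assertion.

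The process $H$ is a martingale, so $J$ is non-decreasing. Moreover, $F(G)=\beta+\int_0^1\langle H_s,dW_s\rangle$. Let $b\ge0$ be deterministic with $\int_0^1b^2=1$, and put $N=\int_0^1b(s)\langle H_s/|H_s|,dW_s\rangle$, using a fixed unit vector when $H_s=0$. Then $N\sim\mathcal N(0,1)$ and
$$\int_0^1bJ=\mathbb E[F(G)N]\le\mathbb E[N\mathbb 1\{N>z_\beta\}]=I(\beta).$$
Taking the supremum over $b$ completes the proof. ∎

The bound by $\|F\|_2$ and the identity in assertion 2 hold for every bounded $F$. By duality, the variables $\Theta_w$ at two training fractions $p,p'$ satisfy
$$\|\Theta_w^{p}-\Theta_w^{p'}\|_2\le\sup_k\sqrt{k+1}\,\big|\sqrt q\,p^{k/2}-\sqrt{q'}\,p'^{k/2}\big| .\tag{1}$$
The right side tends to zero as $p'\to p$.

### A.2 The Mean on a Rare Event

Fix $p=1/2$. Let $\Psi(\beta)$ be the supremum of $\mathbb E[F(G)\Theta_w]$ over all $d$, all admissible $w$ and all $[0,1]$-valued $F$ with mean $\beta$.

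**Proposition 7.** *For all $\beta\in[0,1]$,*
$$\Psi(\beta)\le\Psi_1(\beta):=\big(1.1142\,I(\beta)+0.0214\sqrt\beta\big)/\sqrt2 .$$
*If $\beta=\bar\Phi(t)$, then $\Psi_1(\beta)<\beta t$ for $t\in[1.9,2.9]$, and $\Psi(\beta)<\beta t$ for all $t\ge1.9$.*

**Proof.** Write
$$R(t)=\frac{\varphi(t)}{t\bar\Phi(t)},\qquad\Lambda(t)=\frac1{t\sqrt{\bar\Phi(t)}} .$$

*Step 1: two linear bounds.* For $c>0$ and $0\le s_0<s_1<1$, let
$$b(s)=c\min\Big\{1,\frac{(s-s_0)_+}{s_1-s_0}\Big\},\qquad m_k=\int_0^1b(s)(s\wedge s_1)^{k/2}\,ds,$$
and put $e_k=\sqrt{k+1}\,(m_k-2^{-k/2})$. By Lemma 6,
$$\sum_km_kh_k=\int_0^1b(s)\,h(\sqrt{s\wedge s_1})\,ds\le\int_0^1bJ\le\|b\|_2\,I(\beta).$$
The left side differs from $h(2^{-1/2})$ by at most $\sqrt\beta\sup_k|e_k|$. Therefore
$$\sqrt2\,\Psi(\beta)\le\|b\|_2\,I(\beta)+\sqrt\beta\,\sup_k|e_k| .\tag{2}$$
Here $\|b\|_2^2=c^2\{1-s_1+(s_1-s_0)/3\}$ and, with $j=k/2$,
$$m_k=c\Big[(1-s_1)s_1^j+\frac{s_1^{j+1}}{j+1}-\frac{s_1^{j+2}-s_0^{j+2}}{(j+1)(j+2)(s_1-s_0)}\Big].$$
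We use two choices of $(c,s_0,s_1)$. Choice I is $(1.4,\,0,\,0.55)$ and choice II is $(1.6845,\,0.3,\,0.51)$. The rounded values of $10^4e_k$ are:

| $k$ | I | II | $k$ | I | II |
|---|---|---|---|---|---|
| 0 | 150.0 | 22.8 | 7 | 187.2 | 9.5 |
| 1 | −162.2 | −7.3 | 8 | 206.8 | 13.6 |
| 2 | −213.6 | −21.1 | 9 | 208.7 | 15.8 |
| 3 | −136.9 | −21.2 | 10 | 198.8 | 16.5 |
| 4 | −26.7 | −14.2 | 11 | 181.8 | 16.0 |
| 5 | 72.1 | −5.2 | 12 | 161.5 | 14.9 |
| 6 | 143.9 | 3.1 | 13 | 140.1 | 13.3 |

For larger $k$, put $\varrho_k=2^{k/2}m_k$. This sequence is convex in $k$ and satisfies $\varrho_{k+1}\le\sqrt{2s_1}\,\varrho_k$. The pair $(\varrho_{12},\varrho_{13})$ is $(1.2866,1.3389)$ for I and $(1.0264,1.0323)$ for II. Thus $\varrho_k\ge\varrho_{13}>1$ for $k\ge13$, and for these $k$,
$$0<\frac{e_{k+1}}{e_k}\le\sqrt{\frac{15}{28}}\ \frac{\sqrt{2s_1}\,\varrho_{13}-1}{\varrho_{13}-1}<0.97 .$$
Hence $(\|b\|_2,\sup_k|e_k|)$ is at most $(1.1142,0.0214)$ for I and $(1.2606,0.0023)$ for II. In particular, $\Psi\le\Psi_1$.

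*Step 2: $1.9\le t\le3.8$.* By (2), it suffices to show
$$1.1142R+0.0214\Lambda<\sqrt2\ \text{ on }[1.9,2.9],\qquad1.2606R+0.0023\Lambda<\sqrt2\ \text{ on }[2.9,3.8].$$
The function $\varphi(t)/\bar\Phi(t)-t$ is positive, decreasing and convex (Sampford, 1953). Hence $R$ is decreasing and convex. The function $\Lambda$ is log-convex. It is therefore enough to check the endpoints. The following entries are upper bounds, and $\sqrt2>1.414$.

| $t$ | $R$ | $\Lambda$ | left side, I | left side, II |
|---|---|---|---|---|
| 1.9 | 1.2027 | 3.106 | 1.407 | |
| 2.9 | 1.1002 | 7.984 | 1.397 | 1.406 |
| 3.8 | 1.0620 | 30.94 | | 1.410 |

*Step 3: $t\ge3.8$.* Suppose that $\mathbb E[F(G)\Theta_w]\ge(1-\delta)\beta t$ with $0<\delta\le10^{-4}$. We obtain a contradiction when $\delta$ is small in terms of $t$. On the strip $|\operatorname{Im}\zeta|\le0.7$, define
$$Q(\zeta)=r(1-r^2)h(r),\qquad r=\tanh\zeta .$$
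Lemma 6 gives $|Q|\le\sqrt{1-r^2}\,I(\beta)$ on the real line, so $|Q|$ attains a maximum $M$ there. Taking $r=2^{-1/2}$ shows that $M\ge(1-\delta)\beta t/2$.

For $\zeta=x+iy$, put $C=\cosh2x$ and $c=\cos2y$. Then $|r|^2=(C-c)/(C+c)$ and $|1-r^2|=2/(C+c)$. By the first assertion of Lemma 6,
$$|rh(r)|^2\le\beta\max_{j\ge1}j|r|^{2j}\le\frac{\beta}{e\log|r|^{-2}}\le\frac\beta{2e}\,\frac{1+|r|^2}{1-|r|^2}=\frac{\beta C}{2ec}.$$
Since $C\ge1\ge c\ge\cos1.4$,
$$|Q|^2\le\frac{2\beta C}{ec(C+c)^2}\le\frac{2\beta}{ec(1+c)^2}\le3.163\,\beta .$$
Thus $\phi=Q/M$ satisfies $|\phi|\le3.56\,\Lambda(t)$ on the strip. We have $\Lambda(t)\ge30$, and $\Lambda(t)e^{-t^2/4}=(\sqrt{2\pi}R(t)/t)^{1/2}$ is decreasing. Evaluation at $t=3.8$ therefore gives
$$\operatorname{arsinh}(3.56\Lambda)\le\log(7.13\Lambda)\le t^2/4+1.8=:0.7\,\Omega .$$

We now use the classical argument for Bernstein's inequality. Let $u=\log|\phi+\sqrt{\phi^2-1}|$, with the branch for which $u\ge0$. This function is continuous and subharmonic, vanishes on the real line, and is at most $\operatorname{arsinh}|\phi|\le0.7\,\Omega$. The maximum principle for bounded functions on a strip gives $u(x+iy)\le\Omega y$ for $0\le y\le0.7$. Near a real point where $|\phi|<1$, we have $u=|\operatorname{Im}\arccos\phi|$. Letting $y\downarrow0$ shows that $\arccos\phi$ is $\Omega$-Lipschitz on $\mathbb R$.

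Replacing $h(r)$ by $\pm h(\pm r)$, we may assume that $\phi(x_*)=1$ for some $x_*>0$. Then $\phi(x_*-v)\ge\cos\Omega v$ for $0\le v\le\pi/(2\Omega)$. Since $\phi(0)=0$, this interval does not extend below zero. With $r=\tanh x$ and $s=r^2$, we have
$$(1-s)h(r)^2=\frac{Q^2}{s(1-s)}\ge4Q^2,\qquad h(r)^2\frac{ds}{dx}=\frac{2Q^2}{r(1-r^2)}\ge3\sqrt3\,Q^2 .$$
Split $\int J^2$ at $s_*=\tanh^2x_*$. Use the monotonicity of $J$ and the first bound above $s_*$, and the second bound below $s_*$. This gives
$$\varphi(t)^2\ge\int_0^1J^2\ge M^2\Big(4+\frac{3\sqrt3\,\pi}{4\Omega}\Big).$$
Since $3\sqrt3\,\pi/16>1.02$, it follows that
$$R(t)^2\ge(1-\delta)^2(1+1.02/\Omega).\tag{3}$$

On the other hand, Laplace's continued fraction gives $\bar\Phi(t)/\varphi(t)>t(t^2+5)/(t^4+6t^2+3)$. For $t\ge3.8$, this implies
$$t^2(R^2-1)\le2-\frac4{t^2+5}+\frac1{t^2}\le2-\frac{1.9}{t^2}.$$
Hence $\Omega(R^2-1)\le(0.25+1.8t^{-2})(2-1.9t^{-2})/0.7\le1.001$. This contradicts (3) for small $\delta$. ∎

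Define $\Gamma(x)=\sup_{\beta\in[0,1]}\{\Psi(\beta)-x\beta\}$.

**Corollary 8.** *For every $p\ge1/2$, every admissible $w$ and every $x\in\mathbb R$, we have $\mathbb E(\Theta_w-x)_+\le\Gamma(x)$. If $t\ge1.9$ and $\beta=\bar\Phi(t)$, or if $(t,\beta)=(1.70,0.05)$, then there is $x<t$ with $\Gamma(x)<\beta(t-x)$.*

**Proof.** For $p=1/2$, take $F=\mathbb 1\{\Theta_w>x\}$. For $p>1/2$, condition on $W_{2p-1}$. The time $p$ halves the remaining interval, so $\mathbb E[\langle w(U),V\rangle\mid W_{2p-1},W_1]$ is conditionally a variable of the half-split model. Jensen's inequality gives the first assertion.

The functions $\Psi_1$ and $\beta\mapsto\beta z_\beta$ are strictly concave. For the latter, the derivative $z_\beta-\bar\Phi(z_\beta)/\varphi(z_\beta)$ is strictly increasing in $z_\beta$. Let $\bar\Psi$ be their minimum on $[0,\bar\Phi(1.9)]$, and let $\bar\Psi=\Psi_1$ elsewhere. By Proposition 7, $\Psi\le\bar\Psi$, and $\bar\Psi=\Psi_1$ near the junction. So $\bar\Psi$ is strictly concave, with $\bar\Psi(0)=0$.

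For the stated pairs, $\bar\Psi(\beta)\le\beta t$ and $\Psi(\beta)<\beta t$. For the last pair this uses $\Psi_1(0.05)<0.05\cdot1.693$. Let $x$ be a supergradient of $\bar\Psi$ at $\beta$. Then $x<t$, and $\Psi(\beta')-x\beta'<\beta(t-x)$ for every $\beta'\in[0,1]$.

Finally, $|\Psi(\beta')-\Psi(\beta'')|\le|\beta'-\beta''|^{1/2}$, because $\|\Theta_w\|_2\le1$ and $F$ can be changed monotonically to have any prescribed mean. The supremum defining $\Gamma(x)$ is therefore attained. ∎

## Appendix B. Proofs of Theorems 1 and 4

### B.1 A More General Result

Let $D_1,\dots,D_n$, the labels $\sigma_1,\dots,\sigma_n$ and the seed $\omega$ be independent. Assume $\sigma_i\sim\mathrm{Bernoulli}(p_n)$ with $p_n\to p\in(0,1)$. Put $S=\{i:\sigma_i=1\}$ and $\mathcal A=(S,\omega,\mathbf D_S)$. For $i\notin S$, let $a_i$ be a function determined by $\mathcal A$ such that
$$|a_i|\le\kappa_n\to0,\qquad\mathbb E[a_i(D_i)\mid\mathcal A]=0,\qquad\sum_{i\notin S}\mathbb E[a_i(D_i)^2\mid\mathcal A]\le1 .$$

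**Proposition 9.** *Let $T^*=\mathbb E[\sum_{i\notin S}a_i(D_i)\mid\mathbf D]$. For every Lipschitz function $\phi:\mathbb R\to\mathbb R$,*
$$\limsup_{n\to\infty}\mathbb E\phi(T^*)\le\sup_w\mathbb E\phi(\Theta_w).$$

We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). For a function $Q$ of independent blocks, let $\Delta_iQ$ be $Q$ minus its average over block $i$, and let $\mathrm{Inf}_i(Q)=\|\Delta_iQ\|_2^2$. A polynomial is *multilinear* if each monomial uses at most one variable from each block.

**Lemma 10.** *Consider independent, finitely supported random vectors with mean zero and identity covariance, whose atoms have mass at least $a>0$. Let $Q$ be a multilinear polynomial in these blocks with values in a Euclidean space, degree at most $k$ and $\|Q\|_2\le1$. Obtain $\tilde Q$ by replacing any set of blocks, each of influence at most $\lambda$, by independent standard Gaussian vectors. If $\rho$ is $C^3$ with third derivative bounded by $L$ in operator norm, then*
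$$|\mathbb E\rho(Q)-\mathbb E\rho(\tilde Q)|\le C(a,k)\,L\sqrt\lambda .$$

**Proof.** We recall the argument to cover vector values and partial replacement. Hypercontractivity gives $\|Q'\|_3\le C(a,k)\|Q'\|_2$ for scalar multilinear polynomials of degree at most $k$ in any combination of original and Gaussian blocks (Mossel et al., 2010, Section 3). Minkowski's inequality in $L^{3/2}$, applied to the sum of squared coordinates, extends this to vector values. Replace the blocks one at a time. The first two moments agree, so Taylor's formula bounds the change at block $i$ by $CL\,\mathrm{Inf}_i(Q)^{3/2}$. The influences sum to at most $k$. ∎

**Proof of Proposition 9.** By (1), it suffices to compare with the Gaussian model at fraction $p_n$. We write $p,q,\kappa$ for $p_n,1-p_n,\kappa_n$. All constants are uniform for $p$ in compact subsets of $(0,1)$. By mollification, we may assume that $\phi$ also has a bounded third derivative. Fix $\delta\in(0,1/2)$.

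*Step 1: a finite sample space.* Fix an integer $M\ge\delta^{-2}$. For each $i$, draw a pool of $M$ independent copies of $D_i$, and let $D_i$ be the copy with an independent uniform index $\iota_i$. Let $\chi=(\chi_1,\dots,\chi_{M-1})$ be an orthonormal basis of the centred functions on $\{1,\dots,M\}$. For $i\notin S$, write
$$a_i(D_i)=\bar a_i+\langle c_i,\chi(\iota_i)\rangle,$$
where $\bar a_i$ is the average of $a_i$ over pool $i$. Put $c_i=0$ for $i\in S$. The vector $c=(c_i)_i$ depends on the pools, $S$, $\omega$ and $\iota_S$, and $|c_i|\le\kappa$.

Given $\mathcal A$, the pools outside $S$ are independent. Hence $\|\sum_{i\notin S}\bar a_i\|_2\le\delta$. Also, $|c|^2$ is at most the sum of the pool averages of $a_i^2$, which has conditional mean at most $1$ and conditional variance at most $\kappa^2$. Projecting $c$ onto the unit ball therefore changes $\sum_i\langle c_i,\chi(\iota_i)\rangle$ by at most $\kappa$ in $L^2$.

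Make this projection, average $c$ over $\omega$, and condition on the pools. All later bounds are uniform in the pools. Now $c$ is a function of the independent variables $y_i=(\sigma_i,\sigma_i\iota_i)$, with $|c|\le1$. Write
$$c_i=(1-\sigma_i)u_i/\sqrt q,$$
where $u_i$ does not depend on $y_i$. Then $|u_i|\le\kappa$ and $\|u\|_2=\|c\|_2\le1$. Up to an unconditional $L^2$ error of $\delta+\kappa$, the variable $T^*$ equals
$$\mathcal Lu:=\sqrt q\sum_i\langle\mathbb E_\sigma u_i,\chi(\iota_i)\rangle,$$
where $\mathbb E_\sigma$ averages over the labels.

*Step 2: the operator $\mathcal L$.* An orthonormal basis for functions of $y_i$ consists of $1$, $\tau_i=(\sigma_i-p)/\sqrt{pq}$ and the coordinates of $\sigma_i\chi(\iota_i)/\sqrt p$. Expand $u$ as a multilinear polynomial in this basis. The average $\mathbb E_\sigma$ removes all monomials containing some $\tau_l$. In the others, it replaces $\sigma_l\chi(\iota_l)/\sqrt p$ by $\sqrt p\,\chi(\iota_l)$.

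Thus $\mathcal L$ maps the degree-$j$ part $u^{=j}$ to degree $j+1$, and each resulting monomial arises in at most $j+1$ ways. Consequently,
$$\|\mathcal Lu\|_2^2\le\sum_jq(j+1)p^j\,\|u^{=j}\|_2^2\le\|u\|_2^2 .\tag{4}$$
This holds for every field whose $i$th component does not depend on $y_i$, for all $i$.

*Step 3: smoothing.* Let $N_\theta$ be the averaging operator that resamples each $y_i$ with probability $1-\theta$. It multiplies degree $j$ by $\theta^j$. Put $g_i=|N_\theta u_i|^2\le\kappa^2$. Since $N_\theta(1-\sigma_i)\ge\theta(1-\sigma_i)$,
$$1\ge|N_\theta c|^2\ge\frac{\theta^2}q\sum_i(1-\sigma_i)g_i=|\theta N_\theta u|^2-\theta^2\sqrt{p/q}\,\sum_i\tau_ig_i .\tag{5}$$
The variable $g_i$ does not depend on $y_i$. For $i\ne j$, this gives
$$\mathbb E[\tau_ig_i\tau_jg_j]=\mathbb E[(\tau_i\Delta_jg_i)(\tau_j\Delta_ig_j)]\le\|\Delta_jg_i\|_2\|\Delta_ig_j\|_2 .$$
Moreover, $\mathrm{Inf}_j(g_i)\le4\kappa^2\,\mathrm{Inf}_j(N_\theta u_i)$ and $\sum_i\mathbb Eg_i^2\le\kappa^2$. Therefore
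$$\mathbb E\Big(\sum_i\tau_ig_i\Big)^2\le\kappa^2\big(1+4\max_jj\theta^{2j}\big)=o(1).\tag{6}$$

Let $v$ be the part of $\theta N_\theta u$ of degree at most $k$. By (4), we can choose $\theta<1$ and then $k$, independently of $n$, so that $\|\mathcal L(u-v)\|_2\le\delta$ and $\theta^k\le\delta$. By (5) and (6),
$$\|(|v|-1)_+\|_2\le\delta+o(1).\tag{7}$$

*Step 4: Gaussian replacement.* For $\lambda>0$, let $\mathcal I=\{i:\mathrm{Inf}_i(v)>\lambda\}$, so that $|\mathcal I|\le k/\lambda$. Set the components $v_i$, $i\in\mathcal I$, to zero. This changes $v$ and $\mathcal Lv$ by at most $\kappa\sqrt{k/\lambda}=o(1)$ in $L^2$, and increases no influence. For $i\notin\mathcal I$, (4) gives
$$\mathrm{Inf}_i(\mathcal Lv)\le\mathrm{Inf}_i(v)+\|v_i\|_2^2\le\lambda+\kappa^2 .$$

We leave the blocks in $\mathcal I$ unchanged. For $i\notin\mathcal I$, take independent standard Gaussian $\tilde\tau_i,U_i,V_i$ and put $G_i=\sqrt p\,U_i+\sqrt q\,V_i$. Obtain $\tilde v$ from $v$ by replacing $(\tau_i,\sigma_i\chi(\iota_i)/\sqrt p)$ with $(\tilde\tau_i,U_i)$. Obtain $\tilde T$ from $\mathcal Lv$ by replacing $\chi(\iota_i)$ with $G_i$.

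Apply Lemma 10 to $\mathcal Lv$ with $\rho=\phi$. Apply it also to $v$ with $\rho(x)=\rho_0(|x|)$, where $\rho_0$ is a symmetric mollification of $(r-1)_+^2$ at scale $\delta$. This function is within $\delta^2$ of $(|x|-1)_+^2$, and its third derivative is bounded independently of the dimension. For small $\lambda$ and large $n$, (7) then gives
$$|\mathbb E\phi(\mathcal Lv)-\mathbb E\phi(\tilde T)|\le\delta,\qquad\|(|\tilde v|-1)_+\|_2\le3\delta .$$

*Step 5: identification.* Condition on $\iota_{\mathcal I}$. Let $w(U)$ be the average of $(\tilde v_i)_{i\notin\mathcal I}$ over $\sigma_{\mathcal I}$ and $\tilde\tau$. It is multilinear, and its $i$th component does not involve $U_i$. Given $G$, the pairs $(U_i,V_i)$ are independent with means $(\sqrt p\,G_i,\sqrt q\,G_i)$. Comparison with Step 2 shows that $\tilde T=\Theta_w$.

Projecting $w$ onto the unit ball makes it admissible. By Jensen's inequality, this changes $\Theta_w$ by at most $3\delta$ in $L^2$, where we also integrate over $\iota_{\mathcal I}$. Collecting the errors and letting $\delta\to0$ completes the proof. ∎

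### B.2 Splits of Fixed Size

Fix any sequence $P_n\in\mathcal P$, and let $T^\circ$ be the linear term in (A). Truncate $\hat\psi$ at $n^{1/4}$ and centre it again to obtain $\tilde\psi$. Then $\int\tilde\psi^2\,dP_n\le1$ and $\int(\hat\psi-\tilde\psi)^2\,dP_n\le Cn^{-\eta/4}$.

Draw $S^+$ with independent inclusion probabilities $p_n=m/n+n^{-1/4}$. If $|S^+|\ge m$, let $S$ be a uniform $m$-subset of $S^+$ and put $a_i=\tilde\psi/\sqrt{n-m}$ for $i\notin S^+$. Otherwise, draw $S$ uniformly and put $a_i=0$. The additional randomness is part of the seed.

The set $S$ is uniform, $\mathbb P(|S^+|<m)\to0$ and $\mathbb E|S^+\setminus S|=o(n)$. Hence $\|T^\circ-\sum_{i\notin S^+}a_i(D_i)\|_2\to0$. Proposition 9, with $S^+$ as the training set, therefore applies to $\mathbb E[T^\circ\mid\mathbf D]$. For fixed $B$, the average $\bar T_B^\circ$ of the linear terms satisfies
$$\bar T_B=\bar T_B^\circ+o_{P_n}(1),\qquad\big\|\bar T_B^\circ-\mathbb E[T^\circ\mid\mathbf D]\big\|_2^2\le1/B .\tag{8}$$

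### B.3 Proof of Theorem 1

Take $x$ from Corollary 8 and $\phi(y)=(y-x)_+$. By Proposition 9, (8) and Markov's inequality,
$$\limsup_n\mathbb P_{P_n}(\bar T_B\ge t)\le\frac{\Gamma(x)+B^{-1/2}}{t-x}.$$
This is below $\beta$ for large $B$. The sequence $P_n$ was arbitrary, so the bound is uniform. The statistic $-T$ also satisfies (A).

For the explicit $B_0$, take $\beta=0.025$, $t=z_\beta$ and $x=\Psi_1'(\beta)<t$. Define $\Gamma_1\ge\Gamma$ from $\Psi_1$ as $\Gamma$ is defined from $\Psi$. Since $\Psi_1(\beta)\le1.9376\,\beta$, we have $\Gamma_1(x)\le\beta(t-x)-0.00055$. Since $I''=-1/I$, we also have $\Gamma_1''\le0.51$.

Let $\phi(y)$ be the average of $(y-x-u)_+$ over $|u|\le0.05$. Then $\phi(y)\ge(y-x)_+$ and $\phi''\le10$. Expand $\phi(\bar T^\circ_B)$ to second order about $\mathbb E[T^\circ\mid\mathbf D]$. The linear term has mean zero, so
$$\limsup_n\mathbb E\phi(\bar T_B^\circ)\le\Gamma_1(x)+0.51\cdot0.05^2/6+5/B .$$
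For $B\ge20000$, this is less than $\beta(t-x)$. ∎

### B.4 Proof of Theorem 4

For the first assertion, choose $t'\in(c_p(\alpha),t)$ and a Lipschitz function $\phi$ with $\mathbb 1\{y\ge t\}\le\phi(y)\le\mathbb 1\{y>t'\}$. Apply Proposition 9 and (8).

For the second, choose an admissible $w$ with $\mathbb P(\Theta_w>t)>\alpha$. By approximation in $L^2$, we may take $w$ continuous. Let $X,Y\sim\mathcal N(0,1)$ and $Z\sim\mathrm{Unif}[0,1]$ be independent, and take $\hat f=\hat g=0$. Let $r_0,\dots,r_d$ be distinct Rademacher functions and $\mathbf r=(r_1,\dots,r_d)$. With a random sign $\omega$, define
$$U_n=\frac1{\sqrt m}\sum_{i\in S}x_iy_i\mathbf r(z_i),\qquad\hat w=\langle w(U_n),\mathbf r\rangle+\omega\sqrt{1-|w(U_n)|^2}\;r_0 .$$
Then $|\hat w|\le\sqrt{d+1}$ and $\sigma_{\hat w}=1$.

Two independent training sets have $(p^2+o_P(1))n$ points in common. By the central limit theorem, the normalised training and test sums of the $B$ splits converge jointly to copies of $(U,V)$ that are conditionally independent given a common $G$. The term involving $\omega$ has conditional mean zero. By the continuous mapping theorem and the conditional law of large numbers, $\bar T_B$ converges in distribution to $\Theta_w$ as $n\to\infty$ and then $B\to\infty$. The portmanteau theorem completes the proof. ∎

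## Appendix C. Proof of Theorem 5

Let $t$ be large and put $z=z_{1/t}$, so that $z\sim\sqrt{2\log t}$.

### C.1 Upper Bound

The proof uses Föllmer's drift, which Eldan and Lee (2018) used to improve Markov's inequality in a different problem. In the notation of Appendix A.1, take $F=\mathbb 1\{\Theta_w>t\}$ with mean $\beta>0$. Let $\mathbb Q$ be the law of $W$ conditioned on this event, and define
$$\ell_s=\log\big(f_s(W_s)/\beta\big)\le\log(1/\beta),\qquad v_s=\nabla\log f_s(W_s).$$
Under $\mathbb Q$, the process $(v_s)_{s<1}$ is a martingale, and $2\mathbb E_{\mathbb Q}\ell_s=\int_0^s\mathbb E_{\mathbb Q}|v_u|^2\,du$; see Lehec (2013). By Lemma 6,
$$t\le\mathbb E_{\mathbb Q}\Theta_w\le\sqrt q\,J(p)/\beta=\sqrt q\,\mathbb E_{\mathbb Q}|v_p| .$$
Fix $s\in(p,1)$ and put $\Delta=\mathbb E_{\mathbb Q}|v_s-v_p|^2$. Then $\mathbb E_{\mathbb Q}|v_u|^2$ is at least $t^2/q$ for $u\ge p$, and at least $t^2/q+\Delta$ for $u\ge s$. Hence
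$$2\log(1/\beta)\ge2\mathbb E_{\mathbb Q}\ell_p+t^2+(1-s)\Delta .\tag{9}$$

Under $\mathbb Q$, we still have $W_p=(p/s)W_s+\varsigma N$, where $\varsigma^2=p(s-p)/s$ and $N$ is standard Gaussian and independent of $W_s$. Write
$$\ell_p=\mathbb E_{\mathbb Q}[\ell_p\mid W_s]+\varsigma\langle v_s,N\rangle+\mathcal R .$$
The remainder has conditional mean zero, and its gradient in $N$ is $\varsigma(v_p-v_s)$. The Gaussian Poincaré inequality gives $\mathbb E_{\mathbb Q}\mathcal R^2\le\varsigma^2\Delta$.

Let $A=\{\langle v_s/|v_s|,N\rangle\le-z\}$, using a fixed unit vector when $v_s=0$. This event is independent of $W_s$ and has probability $1/t$. Since $\mathbb E_{\mathbb Q}e^{-\ell_p}=1$, Jensen's inequality gives $\mathbb E_{\mathbb Q}[\ell_p\mid A]\ge-\log t$. Together with $\mathbb E_{\mathbb Q}|v_s|\ge t/\sqrt q$, we obtain
$$-\log t\le\mathbb E_{\mathbb Q}\ell_p-\varsigma zt/\sqrt q+\varsigma\sqrt{t\Delta}.$$
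Insert this into (9) and minimise over $\Delta$:
$$2\log(1/\beta)\ge t^2+\frac{2\varsigma}{\sqrt q}\,zt-\frac{\varsigma^2t}{1-s}-2\log t .$$
The bound does not depend on $d$ or $w$. Let $t\to\infty$ and then $s\uparrow1$, so that $\varsigma/\sqrt q\to\sqrt p$. This proves the upper bound on $\log\pi_p(t)$.

### C.2 Lower Bound

Put
$$u=(t+7)/\sqrt q,\qquad a=\sqrt p\,u-\sqrt q\,z,\qquad d=\lfloor1/(t\bar\Phi(a))\rfloor .$$
Let $w(U)$ be the $k$th basis vector if $k$ is the only index with $U_k>a$, and zero if there is no such unique index. Then
$$\Theta_w=\sum_k\mu_k\prod_{j\ne k}(1-\nu_j),$$
where $\nu_k=\mathbb P(U_k>a\mid G_k)$ and $\mu_k=\mathbb E[V_k\mathbb 1\{U_k>a\}\mid G_k]$.

Write $U_k=\sqrt p\,G_k+\sqrt q\,N_k$ and $V_k=\sqrt q\,G_k-\sqrt p\,N_k$, with $N_k$ standard normal and independent of $G$. If $G_k\ge u$, then $\nu_k\ge1-1/t$ and $\mu_k\ge(t+7)(1-1/t)-1$. Also, $\mathbb E(\nu_j+|\mu_j|)\le2\bar\Phi(a)$. By Markov's inequality and independence, the event
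$$E_k=\Big\{G_k\ge u,\ \sum_{j\ne k}(\nu_j+|\mu_j|)\le4/t\Big\}$$
has probability at least $\bar\Phi(u)/2$. For large $t$, these events are disjoint, and on each of them $\Theta_w\ge t+1-O(1/t)>t$. Therefore
$$\log\pi_p(t)\ge\log\frac{d\,\bar\Phi(u)}2=-\frac{u^2-a^2}2-O(\log t)=-\frac{t^2}2-\sqrt p\,zt-O(t).$$

Together, the two bounds give $\pi_p(t)=\bar\Phi\big(t+(1+o(1))\sqrt{2p\log t}\big)$. Inverting this relation and using $2\log z_\alpha\sim\log\log(1/\alpha)$ gives the expansion of $c_p(\alpha)$. ∎
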